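\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ET}{\Lambda_{\rm ET}}
\newcommand{\MB}{\Lambda_{\rm MB}}
\newcommand{\TT}{\Lambda_{\rm TT}}
\newcommand{\cJ}{\mathcal J}

\title{\bf The Minimum Transmission Rate for Passivity and Finite $L_2$-Gain in Event-Triggered Control of Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often a linear plant must communicate with its controller for the closed loop to have a prescribed $L_2$-gain, or prescribed passivity indices with a positive output index. Time is continuous, the state is measured, packets carry real numbers, and a standard Riccati condition is assumed. The rate is the long-run number of transmissions per second under the worst finite-energy disturbance. We show that its infimum over all causal Zeno-free schemes is the reciprocal of the value of a variational problem posed on a single inter-event interval. The infimum is approached by schemes with a positive minimum inter-event time, and a model-based controller loses at most a factor of two. A frequency-domain test gives the rate up to absolute constants, whatever the order of the plant. For every stable plant that meets the Riccati condition, improving the open-loop input passivity index or squared gain by a small amount $\varepsilon$ takes a rate of order $\varepsilon$, whereas every time-triggered scheme needs a rate of order at least $\sqrt\varepsilon$. Event-triggering therefore beats optimal periodic control by an unbounded factor, even in the worst case. The exact formula extends to delays below a critical value. An explicit trigger keeps the order-$\varepsilon$ rate under relative quantization errors and instantly acknowledged dropouts in bursts of bounded length.
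\end{abstract}

\section{Introduction}

Event-triggered control is meant to relieve a shared network by sending data only when the data are needed \cite{tabuada}. For stochastic disturbances the benefit is well established: \AA str\"om and Bernhardsson showed that a threshold rule outperforms periodic sampling of the same average rate \cite{astrom}. Passivity and $L_2$-gain are specifications of a different kind, because they must hold for every disturbance. A disturbance that is hostile to performance can also be hostile to the trigger, and it is not evident that any saving can be guaranteed.

Earlier work on such specifications falls into two groups.

1) Sufficient conditions. Yu and Antsaklis \cite{yu} and Rahnama, Xia and Antsaklis \cite{rahnama} derive triggers from passivity indices and study finite-gain $L_2$-stability under network imperfections. The report \cite{rahnama}, which is our starting point, sets out to show how passivity levels trade against communication. Its lower bounds on inter-event times are proportional to the current output, so they do not bound the number of transmissions. Dolk, Borgers and Heemels \cite{dolk} guarantee both an $L_p$-gain and a minimum inter-event time. These works do not ask how small the rate can be.

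2) Comparisons with periodic control. Mirkin \cite{mirkin} solved the $H_\infty$ problem for sampling patterns that do not depend on the signals, and showed that uniform sampling is the best of them. Mi and Mirkin \cite{mi} and Balaghi, Antunes and Heemels \cite{balaghi} give triggers that match the gain of the optimal periodic controller, never transmit more, and transmit less for many disturbances. Antunes and Hespanha \cite{antunes} conclude, in discrete time and under technical assumptions, that event-triggering cannot improve both the gain and the worst-case average rate of optimal periodic control.

The second group suggests that periodic sampling is already optimal in the worst case. We show that in continuous time this is false in general, and we find the true optimum. For a linear plant with measured state, real-valued packets and the Riccati condition of Assumption~\ref{as}, the results are as follows.

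Theorem~\ref{th:exact} gives the exact minimum rate over all triggers, controllers and holds. Theorem~\ref{th:freq} evaluates it, up to absolute constants, from a windowed frequency response. Theorem~\ref{th:law} treats stable plants: removing a small shortage of passivity $\varepsilon$ costs on the order of $\varepsilon$ transmissions per second with event-triggering, and at least on the order of $\sqrt\varepsilon$ without it. We have not examined how the assumptions of \cite{antunes} bear on discretized versions of these plants. The different question of counting bits is studied, for plants without disturbances, in \cite{malik}.

Several ingredients have precedents. Storing unused dissipation in an auxiliary variable is the idea of dynamic triggering \cite{girard,dolk}. Here the trigger risks only a small fraction of the store in each interval, so that its scale changes multiplicatively, as in zooming quantizers \cite{brockett}. A disturbance that keeps forcing early transmissions then makes the store grow exponentially, and it has to supply that energy itself. The lower bound uses decreasing stakes, in the spirit of the Big Match \cite{blackwell}.

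Section~\ref{s:pre} collects definitions and Section~\ref{s:prob} states the problem. Section~\ref{s:struct} reduces the loop to an energy balance over one inter-event interval. Section~\ref{s:main} contains the main results. Section~\ref{s:rob} treats quantization, dropouts and delays. Section~\ref{s:ex} solves an example in closed form, and Section~\ref{s:con} concludes.

\section{Mathematical Preliminaries}\label{s:pre}

We write $|\cdot|$ for the Euclidean norm, $\|f\|_t$ for the norm in $L_2[0,t]$, and $L_{2e}$ for the signals with $\|f\|_t<\infty$ for all $t$. For a causal linear operator $G$, the induced norm on $L_2[0,t]$ is $\|G\|_t$. We put $1/\infty=0$.

\begin{definition}[\cite{willems,hill}]
Let $\omega(w,y)=y^TQy+2y^TSw+w^TRw$. A system with input $w$, output $y$ and a given initial state is dissipative with bias $\beta$ if
\begin{equation}\label{diss}
\int_0^T\omega(w,y)\,dt\ge-\beta\qquad\text{for all }w\in L_{2e},\ T\ge0 .
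\end{equation}
\end{definition}

Throughout, $Q<0$. Then $\omega\le c_0|w|^2-c_1|y|^2$ for some $c_0,c_1>0$, so \eqref{diss} implies finite-gain $L_2$-stability. The two main cases are $L_2$-gain $\gamma$, with $\omega=\gamma^2|w|^2-|y|^2$, and passivity with input index $\nu$ and output index $\rho>0$, with $\omega=w^Ty-\nu|w|^2-\rho|y|^2$.

We use P\'olya's criterion \cite[Ch.~XV]{feller} in the following form. Let $m\ge0$ be even and continuous, convex and nonincreasing on $[0,\infty)$, with $m(0)=1$. Then $m$ is the Fourier transform of a probability measure. (A positive limit at infinity contributes an atom at the origin.)

\section{Problem Statement}\label{s:prob}

The plant is
\begin{equation}\label{plant}
\dot x=Ax+B_uu+B_ww,\qquad y=Cx+D_uu+D_ww .
\end{equation}
The initial state $x_0$ is fixed and is communicated at time $0$. The minimum rates will not depend on it.

\begin{definition}\label{d:scheme}
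A \emph{scheme} assigns to each $w\in L_{2e}$ event times $0=t_0<t_1<\cdots$, finitely many in each bounded interval, and locally square-integrable \emph{plans} $u_k$ on $[t_k,\infty)$. Whether $t$ is an event time, and the plan then issued, depend only on $w|_{[0,t]}$. The control follows the latest plan. The scheme is \emph{admissible} if the closed loop satisfies \eqref{diss} for some finite $\beta$. Its \emph{rate} is
\[
\Lambda=\sup_{w\in L_2}\ \limsup_{T\to\infty}\frac{N(T)}T ,
\]
where $N(T)$ is the number of events in $(0,T]$.
\end{definition}

A plan is whatever the actuator will do if nothing further arrives. The definition therefore covers arbitrary packet contents, nonlinear controllers, zero-order and generalized holds, and any inference drawn from timing or silence. It applies to any link through which all feedback information passes.

Let $\ET$ be the infimum of $\Lambda$ over all admissible schemes. Let $\TT$ be the infimum over admissible \emph{time-triggered} schemes, whose event times do not depend on $w$. The problem is to find $\ET$ and compare it with $\TT$.

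\section{Structure of the Event-Triggered Networked Control System}\label{s:struct}

\subsection{The Energy Balance}

Regard $\omega$ as a quadratic form in $(x,u,w)$. Suppose that it is strictly convex in $w$ and that $\min_w\omega$ is strictly concave in $u$. For every symmetric $X$, completing squares gives
\begin{equation}\label{sq}
2x^TX\dot x-\omega=x^T\mathcal R(X)x+|\Gamma_u(Kx-u)|^2-|\Gamma_w(w-F_xx-F_uu)|^2 .
\end{equation}
Here $\Gamma_u$ and $\Gamma_w$ are invertible, they and $F_u$ do not depend on $X$, and $K,F_x$ are affine in $X$.

\begin{assumption}\label{as}
These convexity and concavity conditions hold. The solution of $dX_s/ds=\mathcal R(X_s)$, $X_0=0$, exists for all $s\ge0$ and converges to some $X\ge0$. At this limit, $A+B_uK+B_w(F_x+F_uK)$ is Hurwitz.
\end{assumption}

This is the usual Riccati condition for meeting the specification without a network. For the $L_2$-gain problem with $y=(C_1x,u)$, $(A,B_u)$ stabilizable and $(C_1,A)$ observable, it holds for every $\gamma$ above the optimal state-feedback level \cite[Ch.~4]{basar}. From now on Assumption~\ref{as} is in force, and $K,F_x$ are evaluated at the limit $X$, where $\mathcal R(X)=0$. Define
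\[
v=\Gamma_u(Kx-u),\qquad r=\Gamma_w(w-F_xx-F_uu),\qquad \cJ(T)=\|r\|_T^2-\|v\|_T^2 .
\]
With $\bar A=A+B_wF_x$, $\bar B=B_u+B_wF_u$, $\bar E=B_w\Gamma_w^{-1}$ and $\bar C=\Gamma_uK$, we have
\begin{gather}
\dot x=\bar Ax+\bar Bu+\bar Er,\qquad \bar A+\bar BK\ \text{Hurwitz},\label{red}\\
\int_0^T\omega\,dt=\cJ(T)+x(T)^TXx(T)-x_0^TXx_0 .\label{bal}
\end{gather}
For a given control, $w$ and $r$ determine each other causally. We may therefore treat $r$ as the disturbance.

\begin{lemma}\label{l:bal}
(a) $\cJ(T)\le x_0^TXx_0+c_0\|w\|_T^2$. A scheme that always keeps $\cJ\ge0$ is admissible with bias $x_0^TXx_0$.

(b) A scheme that is admissible with bias $\beta$ always keeps $\cJ\ge-\beta$.

(c) If $r$ and $v$ are square integrable on $[0,T)$, where $T\le\infty$, then so is $w$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{bal}. Part (c) follows from \eqref{red} and $u=Kx-\Gamma_u^{-1}v$.

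For (b), fix $w$ on $[0,T]$ and $s>0$. On $[T,T+s]$ continue with $w=F_x(X_{T+s-t})x+F_uu$, constructed one plan at a time. By \eqref{sq},
\begin{equation}\label{cont}
\int_T^t\omega=x(t)^TX_{T+s-t}\,x(t)-x(T)^TX_sx(T)-\int_T^t\bigl|\Gamma_u\bigl(K(X_{T+s-t'})x-u\bigr)\bigr|^2dt' .
\end{equation}
Suppose that the events of this construction accumulate at $t_\infty\le T+s$. By \eqref{diss} and \eqref{cont}, $\|u\|_t^2\le c(1+\sup_{[0,t]}|x|^2)$ for $t<t_\infty$. On $[T,t_\infty)$ the state solves a linear equation with bounded coefficients driven by $u$. Hence, for small $\delta>0$, $\sup_{[0,t]}|x|^2\le c_\delta+c'\delta\|u\|_t^2$ with $c'$ independent of $\delta$. Taking $cc'\delta<1$ shows that $u$, and hence $w$, is square integrable on $[0,t_\infty)$. This contradicts Definition~\ref{d:scheme}.

The construction thus reaches $t=T+s$, and \eqref{diss}, \eqref{cont} give $\int_0^T\omega-x(T)^TX_sx(T)\ge-\beta$. Let $s\to\infty$ and use \eqref{bal}.
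\end{proof}

\subsection{A Single Inter-Event Interval}

After an event $t_k$, let $\dot{\hat x}=\bar A\hat x+\bar Bu_k$ with $\hat x(t_k)=x(t_k)$. Call $p=\Gamma_u(u_k-K\hat x)$ the \emph{offset} of the plan. Every $p\in L_{2e}$ is the offset of some plan. The error $e=x-\hat x$ obeys $\dot e=\bar Ae+\bar Er$ and starts at zero. With time measured from $t_k$, until the next event,
\[
v=Gr-p,\qquad (Gr)(t)=\int_0^tg(t-s)r(s)\,ds,\qquad g(t)=\bar Ce^{\bar At}\bar E .
\]
The operator $G$ need not be stable. A scheme is \emph{model-based} if all its offsets are zero: packets carry the state, and the actuator applies $u=K\hat x$. This is the architecture of \cite{garcia}, with a hold of the kind found optimal in \cite{mirkin}. Let $\MB$ be the infimum of $\Lambda$ over admissible model-based schemes. Define
\begin{gather}
J_t(r,p)=\|r\|_t^2-\|Gr-p\|_t^2,\qquad
\tau(p)=\inf_{r\in L_{2e}}\ \sup_{t\ge0}\ \{t+J_t(r,p)\},\label{tau}\\
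\tau_0=\tau(0),\qquad \tau_*=\sup_{p\in L_{2e}}\tau(p),\qquad h=\sup\{t:\|G\|_t\le1\}.\notag
\end{gather}
To read \eqref{tau}, imagine that the disturbance pays $|r|^2$, earns $|v|^2$, and is taxed one unit per second. Then $\tau(p)$ is the least initial capital with which it can go on forever.

Two properties will be used repeatedly. The first is \emph{scaling}: $J_t(ar,ap)=a^2J_t(r,p)$. The second is \emph{restarting}: $J_{s+t}(r,p)=J_s(r,p)+J_t(r(s+\cdot),p')$, where $p'\in L_{2e}$ depends only on $p$ and $r|_{[0,s]}$.

\begin{lemma}\label{l:weight}
Let $\lambda\ge0$. If convolution with $e^{-\lambda t/2}g(t)$ has norm at most one on $L_2[0,L]$, then $\tau_0\ge\int_0^Le^{-\lambda t}dt$. In particular, $\tau_0\ge h>0$.
\end{lemma}

\begin{proof}
Let $\sigma\le L$ be a random time with $\mathbb P(\sigma>t)=e^{-\lambda t}$ for $t<L$. For every $r$,
\[
\sup_t\{t+J_t(r,0)\}\ge\mathbb E[\sigma+J_\sigma(r,0)]=\int_0^Le^{-\lambda t}(1+|r|^2-|Gr|^2)\,dt\ge\int_0^Le^{-\lambda t}dt .
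\]
Take $\lambda=0$ for the last claim, and note that $\|G\|_t\to0$ as $t\to0$.
\end{proof}

An offset lets the actuator bet on what the silence means. The next lemma limits the value of such bets. Reversing the sign of $r$ is not enough to defeat them, because the balance must be controlled at all times at once.

\begin{lemma}\label{l:offset}
(a) If $J_L(r^\circ,0)<0$ for some $r^\circ$ and $L$, then
\[
\tau_*\le L\left(1+\frac{\max_{t\le L}J_t(r^\circ,0)}{-J_L(r^\circ,0)}\right).
\]
(b) $\tau_*\le2\tau_0$.
\end{lemma}

\begin{proof}
Suppose that $\kappa\ge0$ and that $Z(t)=D-\kappa t-J_t(r^\circ,0)$ is positive on an interval starting at $0$. Put $v^\circ=Gr^\circ$. Given $p$, let $r=a(t)r^\circ(t)$, where the scalar $a$ is generated by
\[
\dot e=\bar Ae+\bar Er^\circ a,\qquad Z\dot a=(v^\circ)^T(v-av^\circ),\qquad v=\bar Ce-p,\qquad e(0)=0 .
\]
This system is linear in $(e,a,p)$ and has locally integrable coefficients. For $p=0$ and $a(0)=1$ its solution has $a\equiv1$. The choices $a(0)=\pm1$ therefore give $a_\pm=f\pm1$, with the same function $f$ for both signs. Since $\dot Z=|v^\circ|^2-|r^\circ|^2-\kappa$,
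\[
\frac{d}{dt}(Za^2)=|v|^2-|r|^2-\kappa a^2-|v-av^\circ|^2 .
\]
For $r_\pm=a_\pm r^\circ$ this yields
\begin{equation}\label{pm}
J_t(r_\pm,p)\le D-Z(t)a_\pm(t)^2-\kappa\int_0^ta_\pm^2 .
\end{equation}

(a) Scale $r^\circ$ so that $J_L(r^\circ,0)=-L$. Take $\kappa=0$ and $D>\max_{t\le L}J_t(r^\circ,0)$. Choose the sign for which $a_\pm(L)^2\ge1$. By \eqref{pm}, $t+J_t\le L+D$ on $[0,L]$, and $L+J_L\le0$. Restarting at $L,2L,\dots$ gives $\tau(p)\le L+D$ for every $p$.

(b) Assume $\tau_0<\tau<\infty$. Let $\kappa>1$ and $D=\kappa\tau$. By scaling, some $r^\circ$ makes $Z$ positive on $[0,\infty)$. In particular, $\tau_*<\infty$ by (a). The functions $Y_\pm(t)=t+D-\kappa\int_0^ta_\pm^2$ start at $D$ and satisfy
\[
t+J_t(r_\pm,p)\le Y_\pm(t),\qquad Y_+(t)+Y_-(t)\le2D-2(\kappa-1)t .
\]
Fix $\eta>0$. At least one of $Y_\pm$ reaches $-\eta$; choose the sign that does so first. Until then the other function is at least $-\eta$, so the chosen one is at most $2D+\eta$. Restarting at that time gives $\tau(p)\le\max\{2D+\eta,\ \tau_*-\eta\}$. Taking the supremum over $p$ forces $\tau_*\le2D+\eta$. Let $\eta\downarrow0$, $\kappa\downarrow1$ and $\tau\downarrow\tau_0$.
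\end{proof}

\begin{lemma}\label{l:power}
Suppose that $\tau_*<\infty$, $\eta>0$ and $\|G\|_\eta\le\frac12$. There is a constant $M$ such that, for every $p$, some $r$ satisfies
\[
t+J_t(r,p)\le\tau(p)+2\eta,\qquad \|r\|_t^2\le M(1+t)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Put $Z_t=\tau(p)+\eta-t-J_t(r,p)$. Call a history $r|_{[0,t]}$ \emph{viable} if it has a continuation with $Z_s\ge0$ for all $s\ge t$. The empty history is viable. By restarting, so is every history with $Z_t>\tau_*$.

We extend a viable history over successive intervals of length $\eta$. Let $Z\ge0$ be the value at the start of an interval, and let $v^0$ be the output $v$ that $r=0$ would produce on it. Norms below refer to this interval. If $Z+\|v^0\|^2-\eta>\tau_*$, take $r=0$. Then $Z_t\ge-\eta$ on the interval, and the extended history is viable. Otherwise follow a continuation that keeps $Z_t\ge0$ forever. In that case
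\[
\|r\|^2\le Z+\|v\|^2\le Z+2\|v^0\|^2+\tfrac12\|r\|^2 ,
\]
so $\|r\|^2\le4(\tau_*+\eta)$. Both claims follow.
\end{proof}

\section{Main Results}\label{s:main}

\subsection{The Exact Minimum Transmission Rate}

\begin{theorem}\label{th:exact}
Consider the plant \eqref{plant} under Assumption~\ref{as}. Then
\[
\ET=\frac1{\tau_*},\qquad \MB=\frac1{\tau_0},\qquad \TT=\frac1h,\qquad\text{and}\qquad h\le\tau_0\le\tau_*\le2\tau_0 .
\]
Moreover, for every $0<\tau<\tau_*$ there is an admissible scheme, with bias $x_0^TXx_0$ and a positive minimum inter-event time, for which $\limsup N(T)/T\le1/\tau$ whenever $\ln(1+\|w\|_T)=o(T)$. If $\tau<\tau_0$, the scheme can be taken model-based.
\end{theorem}

The statement about $\TT$ is essentially the result of \cite{mirkin} and is included for comparison.

\begin{proof}
The inequalities come from Lemmas~\ref{l:weight} and~\ref{l:offset}.

\emph{Step 1: a stopping rule.} Fix $p$ and $0<\tau<\tau_1<\tau_2<\tau(p)$. Suppose that $s+J_s(r,p)\le\tau_2$ for all $s\le t$, where $t\le L$. Since $g$ is bounded on $[0,L]$,
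\[
\|r\|_s^2\le\tau_2+2\|p\|_L^2+c_L\int_0^s\|r\|_{s'}^2\,ds'\qquad(s\le t).
\]
By Gronwall's inequality, $\|r\|_t$ is bounded by a constant that depends on $L$ but not on $r$.

We claim that, for some finite $L$, every $r$ makes $t+J_t(r,p)$ reach $\tau_2$ by time $L$. Otherwise there are $r_n$ that stay below $\tau_2$ on $[0,n]$. A subsequence converges weakly on every bounded interval to some $r\in L_{2e}$. Since $G$ is compact on $L_2[0,t]$, the functional $J_t(\cdot,p)$ is weakly sequentially lower semicontinuous. Thus $t+J_t(r,p)\le\tau_2$ for all $t$, which contradicts $\tau_2<\tau(p)$.

Take such an $L\ge\tau_2$. Choose $\delta\in(0,\tau_2)$ so small that
\[
(1-2\|G\|_\delta^2)(\tau_2-\delta)-2\|p\|_\delta^2\ge\tau_1 .
\]
Let $\sigma(r)$ be the larger of $\delta$ and the first time at which $t+J_t(r,p)=\tau_2$. This rule is causal. For some $M>0$ independent of $r$,
\begin{equation}\label{stop}
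\delta\le\sigma\le L,\qquad J_\sigma(r,p)\ge\tau_1-\sigma,\qquad J_t(r,p)\ge-M\quad(t\le\sigma).
\end{equation}
If the first hit is at or after $\delta$, this follows from the Gronwall bound. If it is earlier, then $\|r\|_\delta^2\ge\tau_2-\delta$, and we use $J_t\ge(1-2\|G\|_\delta^2)\|r\|_t^2-2\|p\|_\delta^2$ for $t\le\delta$.

\emph{Step 2: the scheme.} Choose $\eta>0$ with $\eta M\le1$, $\eta L\le\frac12$ and $\eta L^2\le\tau_1-\tau$. Start with zero offset and put $t_1=\delta+\inf\{t:\|r\|_t>0\}$. If $r$ vanishes identically, there are no events after $0$. Otherwise, since $\|G\|_\delta<1$, we have $\cJ\ge0$ on $[0,t_1]$ and $E_1:=\cJ(t_1)>0$. At $t_k$, $k\ge1$, set $\mu_k=\sqrt{\eta E_k}$, issue the plan with offset $\mu_kp$, and define
\[
\sigma_k=\sigma\bigl(r(t_k+\cdot)/\mu_k\bigr),\qquad t_{k+1}=t_k+\sigma_k,\qquad E_{k+1}=E_k\bigl(1+\eta(\tau_1-\sigma_k)\bigr).
\]
By scaling, \eqref{stop} and induction, $\cJ(t_k)\ge E_k>0$, and $\cJ\ge E_k(1-\eta M)\ge0$ on $[t_k,t_{k+1}]$. The scheme is admissible by Lemma~\ref{l:bal}(a), and its inter-event times are at least $\delta$.

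Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we have $\ln(E_{k+1}/E_k)\ge\eta(\tau-\sigma_k)$. Summing and using Lemma~\ref{l:bal}(a) gives, for $T\ge t_1$,
\begin{equation}\label{count}
N(T)\le1+\frac T\tau+\frac1{\eta\tau}\ln\frac{x_0^TXx_0+c_0\|w\|_T^2}{E_1}.
\end{equation}
This proves the last two sentences of the theorem, and hence $\ET\le1/\tau_*$ and $\MB\le1/\tau_0$.

\emph{Step 3: the converse.} We may assume $\tau_*<\infty$, since otherwise $\tau_0=\infty$ as well. Consider a scheme that is admissible with bias $\beta$. Take $\tau'>\tau>\tau_*$, or only $\tau'>\tau>\tau_0$ if the scheme is model-based. At any event the offset is known. Lemma~\ref{l:power} and scaling give, for any amplitude $a>0$, a continuation with
\[
J_t\le a^2(\tau-t),\qquad\|r\|_t^2\le a^2M(1+t),
\]
where time is measured from the event and $M$ is a fixed constant. By Lemma~\ref{l:bal}(b), another event must occur. We then repeat the construction.

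Group the resulting intervals into stages $j=1,2,\dots$, and use the amplitude $a_j=2^{-j}$ throughout stage $j$. A stage ends at the first $n\ge1$ for which its first $n$ intervals last at most $n\tau'$ in total. Every stage ends. Otherwise its first $n$ intervals would lower $\cJ$ by at least $a_j^2n(\tau'-\tau)$ for every $n$, contrary to Lemma~\ref{l:bal}(b).

If stage $j$ has $n_j$ intervals, its duration $T_j$ satisfies $(n_j-1)\tau'\le T_j\le n_j\tau'$. The increment of $\cJ$ over the stage is therefore at most $a_j^2\bigl(\tau'-n_j(\tau'-\tau)\bigr)$. Lemma~\ref{l:bal}(b) gives
\[
(\tau'-\tau)\sum_ja_j^2n_j\le\beta+\tau'\sum_ja_j^2<\infty .
\]
The total energy of $r$ is at most $M(1+\tau')\sum_ja_j^2n_j$, which is finite. By Lemma~\ref{l:bal}(b) and (c), $v$ and $w$ have finite energy too. Definition~\ref{d:scheme} now forces $t_n\to\infty$. At the end of every stage $t_n\le n\tau'$. So this $w\in L_2$ has $\limsup N(T)/T\ge1/\tau'$, which proves both lower bounds.

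\emph{Step 4: time-triggered schemes.} If $L>h$, some $r^\circ$ has $J_L(r^\circ,0)<0$. Then $J_L(ar^\circ,p)\to-\infty$ as $a\to\infty$, for every $p$. By Lemma~\ref{l:bal}(b), a fixed schedule has no gap longer than $h$. Conversely, the model-based scheme with period $h$ keeps $\cJ\ge0$.
\end{proof}

\begin{remark}
The event detector needs only the state trajectory. It can replace $r$ by its projection onto $(\ker\bar E)^\perp$, which that trajectory determines. This leaves $Gr$ unchanged and can only underestimate $\cJ$. Section~\ref{s:rob} gives a simpler, suboptimal trigger that does not differentiate the state.
\end{remark}

\begin{remark}
The logarithm in \eqref{count} cannot be replaced by a constant when $\tau>h$. Indeed, the argument of Step 4 forces any admissible scheme to transmit within $L>h$ seconds of its last event. Repeating it gives, for each $n$, some $w\in L_2$ with $t_n\le nL$. So periodic control is optimal if the disturbance is chosen after the horizon and its size is unrestricted. By \eqref{count}, this attack requires energy that grows exponentially with the horizon. No single disturbance of finite energy, or of bounded power, can sustain it.
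\end{remark}

\subsection{A Dimension-Free Frequency-Domain Test}

The problem \eqref{tau} is not convex. Up to absolute constants, its value can nevertheless be read from a frequency response. Define
\[
\widehat G_T(\theta)=\int_0^T\Bigl(1-\frac tT\Bigr)^2g(t)e^{-i\theta t}dt,\qquad
T_\circ=\sup\Bigl\{T>0:\ \sup_{\theta\in\mathbb R}\|\widehat G_T(\theta)\|\le1\Bigr\}.
\]

\begin{theorem}\label{th:freq}
For every plant that satisfies Assumption~\ref{as}, stable or not and of any dimensions,
\[
\frac1{15\,T_\circ}\le\ET\le\MB\le\frac7{T_\circ}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose that $\sup_\theta\|\widehat G_T(\theta)\|\le1$. The function $m(t)=e^{-3t/T}(1-t/T)^{-2}$ is log-convex and decreasing on $[0,T/3]$, with $m(0)=1$. Extend it by a constant beyond $T/3$, and then evenly. By P\'olya's criterion, the Fourier transform of the kernel $m(t)(1-t/T)^2g(t)\mathbf 1_{[0,T]}(t)$ is an average of translates of $\widehat G_T$. Its norm is therefore at most one. On $[0,T/3]$ this kernel equals $e^{-3t/T}g(t)$. Lemma~\ref{l:weight} with $\lambda=6/T$ and $L=T/3$ gives $\tau_0\ge(1-e^{-2})T/6>T/7$.

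\emph{Lower bound.} Suppose that $\tau_*>15T$. It suffices to show that $\|\widehat G_T(\theta)\|\le1$ for every $\theta$. Write $J_t(r)=J_t(r,0)$, and take all minima and maxima over $t\in[0,T]$. Lemma~\ref{l:offset}(a) gives
\[
\min J_t(r)\ge-\tfrac1{14}\max J_t(r)\qquad\text{for all real }r .
\]
For complex $r=r_1+ir_2$ we have $J_t(r)=J_t(r_1)+J_t(r_2)$. Let $D,D_1,D_2$ be the maxima of these three functions. Then $D_1\le D+D_2/14$ and $D_2\le D+D_1/14$, so $D_1+D_2\le28D/13$. Hence
\begin{equation}\label{cx}
\min J_t(r)\ge-c\max J_t(r),\qquad c=\tfrac2{13},\qquad\text{for all complex }r .
\end{equation}

Fix $\theta$ and complex unit vectors $\xi,\zeta$. Put $k(t)=\operatorname{Re}\bigl(\zeta^*g(t)\xi e^{-i\theta t}\bigr)$. For a real function $a$, let $r=a(t)e^{i\theta t}\xi$. Expanding $|Gr-ae^{i\theta t}\zeta|^2\ge0$ gives
\[
J_t(r)\le q_t(a):=2\int_0^ta\,(a-k*a).
\]
Together with \eqref{cx}, this implies
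\begin{equation}\label{qq}
\min q_t(a)\ge-c\max q_t(a).
\end{equation}
Let $\Phi(t)=q_t(1)=2t-2\int_0^t(t-s)k(s)\,ds$, and let $M=\Phi(t_*)\ge0$ be its maximum. By \eqref{qq}, $\bar\Phi:=\Phi+cM$ is nonnegative on $[0,T]$.

The number $q_s(a)$ is a translation-invariant quadratic form evaluated at $a\mathbf 1_{[0,s]}$. Fix $t\in[0,T]$ and apply the parallelogram law in one of two ways.
\begin{itemize}
\item If $t\le t_*$, let $a=1$ before $t$ and $a=-1$ afterwards. Then $q_s(a)=2\Phi(t)+2\Phi(s-t)-\Phi(s)$ for $s\ge t$.
\item If $t>t_*$, let $a=1$ before $t_*$ and $a=2$ afterwards. Then $q_s(a)=2\Phi(s)+2\Phi(s-t_*)-\Phi(t_*)$ for $s\ge t_*$.
\end{itemize}
In both cases $\max_sq_s(a)\le(4+c)M$. Evaluating at $s=\max\{t,t_*\}$ and using \eqref{qq}, we get
\[
2\Phi(t)+2\Phi(|t-t_*|)-M\ge-c(4+c)M ,
\]
that is, $2\bar\Phi(t)+2\bar\Phi(|t-t_*|)\ge(1-c^2)M$. Integration over $t$ gives $6\int_0^T\bar\Phi\ge(1-c^2)MT$. Since $(1-c^2)/6>c$, it follows that
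\[
0\le\int_0^T\Phi=T^2\bigl(1-\operatorname{Re}\,\zeta^*\widehat G_T(\theta)\xi\bigr).
\]
The unit vectors were arbitrary, so $\|\widehat G_T(\theta)\|\le1$.
\end{proof}

\begin{remark}
Every $T$ that passes the test yields a design with rate at most $7/T$. Every $T$ that fails it rules out all schemes with rate below $1/(15T)$. We do not claim that the constants are sharp.
\end{remark}

\subsection{Transmission Rate and Shortage of Passivity}

Let $A$ be Hurwitz and put $H(\theta)=C(i\theta I-A)^{-1}B_w+D_w$. The Popov function of a supply rate $\omega_0$ is $\Psi=H^*QH+H^*S+S^TH+R$. Call $\omega_0$ \emph{tight} if $\Psi(\theta)\ge0$ for all $\theta$ and $\Psi(\theta_0)$ is singular for some real $\theta_0$. Thus the uncontrolled plant meets the specification with no margin. The supply rate
\[
\omega_\varepsilon=\omega_0-\varepsilon|w|^2
\]
raises the input passivity index by $\varepsilon$, or lowers the squared gain by $\varepsilon$.

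\begin{theorem}\label{th:law}
Let $A$ be Hurwitz, let $\omega_0$ be tight, and let Assumption~\ref{as} hold for $\omega_\varepsilon$ for all small $\varepsilon\ge0$. There are $k_1,k_2,k_3>0$ such that, for all small $\varepsilon>0$,
\[
k_1\varepsilon\le\ET\le\MB\le k_2\varepsilon,\qquad\qquad\TT\ge k_3\sqrt\varepsilon .
\]
In particular, $\TT/\ET\to\infty$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
The rates do not depend on $x_0$, so take $x_0=0$. Write $G_\varepsilon$ for the operator $G$ of $\omega_\varepsilon$, and also for its transfer function. Below, $c$ and $c'$ denote positive constants independent of $\varepsilon$ and $T$. With $u=0$ we have $v=G_\varepsilon r$, and \eqref{bal} gives
\begin{equation}\label{ol}
J_t(r,0)\le\int_0^t\omega_0-\varepsilon\|w\|_t^2 .
\end{equation}

\emph{Upper bound on $\MB$.} The uncontrolled plant satisfies \eqref{diss} for $\omega_0$ with $\beta=0$. To see this, set $w=0$ after $T$ and use Parseval's identity and $Q<0$. Lemma~\ref{l:bal}(b) then shows that $G_0$ is stable with $\|G_0\|_\infty\le1$. The pair $(\bar A,\bar E)$ is stabilizable because $A$ is Hurwitz, and $(\bar C,\bar A)$ is detectable by \eqref{red}. Hence $\bar A$ is Hurwitz at $\varepsilon=0$.

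The derivative of $\mathcal R$ at $X$ is the Lyapunov operator of $\bar A+\bar BK$, which is invertible. The stabilizing solution is unique, so it depends smoothly on $\varepsilon$. Therefore $\bar A$ remains Hurwitz and $\|G_\varepsilon-G_0\|_\infty\le c\varepsilon$.

Since $G_0$ is strictly proper, $\|G_0(i\theta)\|\le\frac12$ outside some interval $[-\Theta,\Theta]$. The Poisson integral gives
\[
\|G_0(\alpha+i\theta)\|\le1-\frac1\pi\arctan\frac\alpha\Theta\qquad(\alpha>0,\ \theta\in\mathbb R).
\]
Thus $\|G_\varepsilon(\cdot+\lambda/2)\|_\infty<1$ for $\lambda=k_2\varepsilon$, with a suitable $k_2$ and all small $\varepsilon>0$. Lemma~\ref{l:weight} with $L\to\infty$ gives $\tau_0\ge1/\lambda$.

\emph{Lower bound on $\ET$.} Let $\xi$ be a unit vector with $\Psi(\theta_0)\xi=0$, chosen real if $\theta_0=0$. Take $w=\operatorname{Re}(\xi e^{i\theta_0t})$. The steady-state mean of $\omega_0$ is zero, so $\int_0^t\omega_0$ is bounded. By \eqref{ol}, $J_t\le c-c'\varepsilon t$. Scaling by $(c'\varepsilon)^{-1/2}$ gives $\tau_0\le c/(c'\varepsilon)$, and $\tau_*\le2\tau_0$.

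\emph{Lower bound on $\TT$.} For $T\ge1$ take the complex input $w=a(t)e^{i\theta_0t}\xi$, where $a(t)=\sin(\pi t/T)\mathbf 1_{[0,T]}(t)$. The function $\xi^*\Psi(\theta)\xi$ is smooth, bounded and nonnegative, and it vanishes at $\theta_0$. It is therefore at most $c(\theta-\theta_0)^2$. Parseval's identity gives $\int_0^\infty\omega_0\le c\int\dot a^2\le c'/T$.

Since $|a(t)|\le\pi(T-t)/T$ on $[0,T]$, we have $|x(T)|\le c/T$. The supply after time $T$ is thus $O(T^{-2})$. Adding \eqref{ol} for the real and imaginary parts of $w$ gives $J_T\le c/T-\varepsilon T/2$. If $T>\sqrt{2c/\varepsilon}$, one of the two parts has $J_T<0$. Hence $h\le\sqrt{2c/\varepsilon}$.
\end{proof}

\begin{remark}
The two exponents have a simple explanation. Against a fixed schedule, the disturbance fades out smoothly before each sample, at a relative cost of order $1/T^2$. An event detector can transmit while the error is large, which imposes a relative cost of order $1/T$. In each case that cost has to offset the shortage $\varepsilon$.
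\end{remark}

\section{Robustness of the Event-Triggered Design}\label{s:rob}

\subsection{Signal Quantizations and Packet Dropouts}

The next trigger is explicit, and its analysis does not use linearity.

\begin{proposition}\label{p:exp}
Consider a networked loop whose solutions exist between deliveries. Let $U,V\ge0$ be functions of its state that are absolutely continuous along these solutions and satisfy
\[
\dot U+\dot V\le\omega+\lambda V,\qquad\lambda>0 .
\]
Suppose that a delivery leaves $U$ unchanged and gives $V^+\le qV$, where $0\le q<1$. Suppose also that at most $n_d$ consecutive packets are lost, and that lost packets are detected and resent instantly. Fix $\eta>0$ and $\Delta(0)>V(0)$. Transmit when $V=\Delta$, where
\[
\dot\Delta=-\eta\lambda\Delta\ \text{ between deliveries},\qquad\Delta^+=\bigl(1+\eta(1-q)\bigr)\Delta\ \text{ at deliveries}.
\]
Then the loop is Zeno-free and satisfies \eqref{diss}. If $\ln(1+\|w\|_T)=o(T)$, the number $N(T)$ of packets sent, including lost ones, obeys
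\[
\limsup_{T\to\infty}\frac{N(T)}T\le\frac{(n_d+1)\,\eta\lambda}{\ln(1+\eta(1-q))}.
\]
As $\eta\downarrow0$, this bound tends to $(n_d+1)\lambda/(1-q)$.
\end{proposition}

\begin{proof}
The trigger keeps $V\le\Delta$. Hence $W=U+V+\Delta/\eta$ satisfies $\dot W\le\omega$ between deliveries. At a delivery $V$ falls by at least $(1-q)\Delta$, and $\Delta/\eta$ rises by exactly $(1-q)\Delta$. So $0\le W(T)\le W(0)+\int_0^T\omega$. If $n$ deliveries have occurred by time $T$, then
\[
\Delta(0)\bigl(1+\eta(1-q)\bigr)^ne^{-\eta\lambda T}=\Delta(T)\le\eta\bigl(W(0)+c_0\|w\|_T^2\bigr).
\]
This bounds $n$ on bounded intervals and gives the stated rate.
\end{proof}

\begin{remark}
For the plant \eqref{plant} with $u=K\hat x$, take $U=x^TXx$ and $V=e^TPe$, where $P>0$ satisfies
\[
\bar A^TP+P\bar A+P\bar E\bar E^TP+\bar C^T\bar C\le\lambda P .
\]
The packet is a quantized value of $e$, with relative error at most $\sqrt q$ in the $P$-norm, and it is added to $\hat x$. In the setting of Theorem~\ref{th:law}, the bounded real lemma supplies $P$ with $\lambda=k_2\varepsilon$. The order-$\varepsilon$ rate therefore survives such quantization and dropouts.
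\end{remark}

\subsection{Network Induced Delays}

Now let each plan take effect $d$ seconds after it is issued, with the control on $[0,d]$ fixed in advance. Step 4 of the proof of Theorem~\ref{th:exact} shows that no scheme is admissible if $\|G\|_d>1$. If $\|G\|_d<1$, the boundary value problem
\begin{equation}\label{bvp}
\chi'=\bar A\chi+\bar E\bar E^T\psi,\qquad\psi'=-\bar A^T\psi-\bar C^T\bar C\chi,\qquad\chi(0)=\bar Ez_1,\quad\psi(d)=\bar C^Tz_2
\end{equation}
has a unique solution. Write $\chi(d)=M_1z_1+M_2z_2$.

\begin{proposition}\label{p:delay}
Let Assumption~\ref{as} hold and let $\|G\|_d<1$. Then Theorems~\ref{th:exact} and~\ref{th:freq} hold for schemes with delay $d$, with $g$ replaced by
\[
g_d(t)=\bar Ce^{(\bar A+M_2\bar C)t}M_1 .
\]
The bias increases by a constant, and ``model-based'' refers to the predicted state $\tilde x$ in \eqref{pred}.
\end{proposition}

\begin{proof}
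See Appendix~\ref{app}.
\end{proof}

\begin{remark}
The same minimum rate applies if the delay varies arbitrarily in $[0,d]$ and packets carry time stamps. The receiver can buffer each packet until its age is $d$, and the constant delay $d$ is one of the cases that must be handled.
\end{remark}

\section{An Illustrative Example}\label{s:ex}

Consider $\dot x=-x+u+w$ with $\omega=\gamma^2w^2-x^2-u^2$. The uncontrolled gain is $1$. For $1/\sqrt2<\gamma<1$ put
\[
\Omega=\sqrt{\gamma^{-2}-1},\qquad X=\frac1{1+\sqrt{1-\Omega^2}},\qquad b=1-\frac X{\gamma^2}.
\]
Here $\mathcal R(X)=\Omega^2X^2-2X+1$, and Assumption~\ref{as} holds. We have $\bar A=-b$ and $(\bar C\bar E)^2=b^2+\Omega^2$. Rescale the error so that $\dot e=-be+r$. Then
\[
t+J_t(r,0)=\int_0^t(1-\Omega^2e^2+\dot e^2)\,ds+b\,e(t)^2,\qquad e(0)=0 .
\]
The form $J_t$ first becomes singular when $\Omega\cot\Omega t=-b$, which determines $h$. We claim that
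\begin{equation}\label{closed}
h=\frac1\Omega\Bigl(\frac\pi2+\arctan\frac b\Omega\Bigr),\qquad
\tau_0=\begin{cases}\dfrac1\Omega\Bigl(\dfrac\pi2+\dfrac b\Omega\Bigr)&\text{if }b>0,\\[2mm] h&\text{if }b\le0.\end{cases}
\end{equation}

Let $b>0$. If $\sup|e|<1/\Omega$, then $t+J_t\to\infty$. Otherwise use $1-\Omega^2e^2+\dot e^2\ge2|\dot e|\sqrt{1-\Omega^2e^2}$ up to the first passage through levels approaching $1/\Omega$. This gives $\sup_t(t+J_t)\ge\pi/(2\Omega)+b/\Omega^2$. Equality holds for $e=\Omega^{-1}\sin\Omega t$ up to $t=\pi/(2\Omega)$, continued by a constant.

Let $b\le0$. Follow the same sine up to $h$, and then take $r=0$. On $[0,h]$ the derivative of $t+J_t$ is $2r\dot e\ge0$, and $J_h=0$. Afterwards the derivative is $1-(b^2+\Omega^2)e^2\le0$. Thus $\tau_0\le h$, and Lemma~\ref{l:weight} gives equality.

Event-triggering is therefore strictly better than every time-triggered scheme whenever $b>0$, that is, for $\gamma$ above approximately $0.786$. The table lists values of \eqref{closed}.

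\begin{center}
\begin{tabular}{c|ccc}
$\gamma$&$0.9$&$0.99$&$0.999$\\\hline
longest admissible period $h$&$4.51$&$20.05$&$68.2$\\
best guaranteed mean inter-event time $\tau_0$ (model-based)&$4.70$&$35.02$&$284.1$
\end{tabular}
\end{center}

\section{Conclusion}\label{s:con}

For linear plants under a standard Riccati condition, the least worst-case transmission rate compatible with a given $L_2$-gain or given passivity indices is $1/\tau_*$. Up to absolute constants, it equals the frequency-domain quantity $1/T_\circ$. For stable plants with a small shortage of passivity it is of the order of that shortage, and so it can be arbitrarily smaller than the best periodic rate.

The lower bounds cover every architecture in Definition~\ref{d:scheme}. The matching designs use the plant model, the full state and a generalized hold. We have not determined the minimum rate when the design is restricted to noisy output measurements or to a zero-order hold. The best constant in $\tau_*\le2\tau_0$ also remains open.

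\appendix
\section{Proof for Proposition~\ref{p:delay}}\label{app}

At time $t$ the control on $[t,t+d]$ is already decided. Let
\[
W(t)=\max_{r|_{[t,t+d]}}\int_t^{t+d}(|v|^2-|r|^2)\,ds\ \ge0 .
\]
Since $\|G\|_d<1$, the functional is strictly concave and has a unique maximizer. The maximizer is $\bar E^T\psi(s;t)$, where
\[
\partial_s\chi=\bar A\chi+\bar Bu+\bar E\bar E^T\psi,\qquad\partial_s\psi=-\bar A^T\psi-\bar C^T(\bar C\chi-\Gamma_uu),
\]
with $\chi(t;t)=x(t)$ and $\psi(t+d;t)=0$. With zero data the only solution is zero, which also gives the unique solvability of \eqref{bvp}. Define
\[
\tilde x(t)=\chi(t+d;t),\quad\tilde u(t)=u(t+d),\quad\tilde v=\Gamma_u(K\tilde x-\tilde u),\quad\tilde r(t)=r(t)-\bar E^T\psi(t;t).
\]
For a given control, $r$ and $\tilde r$ determine each other causally. We derive three identities for smooth $u$ and $r$. Their integrated forms extend to $L_{2e}$ by continuity.

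First, differentiate the boundary value problem with respect to $t$. As a function of $s-t$, the pair $\partial_t(\chi,\psi)$ solves \eqref{bvp} with $z_1=\tilde r(t)$ and $z_2=\tilde v(t)$. Consequently
\begin{equation}\label{pred}
\dot{\tilde x}=(\bar A+M_2\bar C)\tilde x+(\bar B-M_2\Gamma_u)\tilde u+M_1\tilde r .
\end{equation}
This is a delay-free system of the form \eqref{red}, with the same $K$ and $\Gamma_u$ and with kernel $g_d$.

Second, for $s\ge d$,
\[
v(s)=\tilde v(s-d)+\bar C\int_{s-d}^s\partial_t\chi(s;t)\,dt,\qquad
r(s)=\tilde r(s)+\bar E^T\int_{s-d}^s\partial_t\psi(s;t)\,dt .
\]
The integrals are convolutions of $(\tilde r,\tilde v)$ with bounded kernels supported on $[0,d]$. So if $\tilde r$ and $\tilde v$ have finite energy, then so do $r$, $v$ and $w$.

Third, put $r^*=\bar E^T\psi(t;t)$. The gradient of $W$ with respect to $x(t)$ is $2\psi(t;t)$, and the maximizer vanishes at $s=t+d$. Hence
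\[
\dot W=|\tilde v|^2-|v|^2+|r^*|^2+2(r^*)^T(r-r^*)=(|r|^2-|v|^2)-(|\tilde r|^2-|\tilde v|^2).
\]
Thus $\tilde\cJ(T):=\|\tilde r\|_T^2-\|\tilde v\|_T^2=\cJ(T)-W(T)+W(0)$.

Since $W\ge0$, Lemma~\ref{l:bal}(a) holds for $\tilde\cJ$ with $x_0^TXx_0+W(0)$ in place of $x_0^TXx_0$. For an admissible scheme, continue $r$ after $T$ by the maximizer and apply Lemma~\ref{l:bal}(b) at time $T+d$. This gives $\cJ(T)-W(T)\ge-\beta$, and so $\tilde\cJ(T)\ge-\beta$.

All three parts of Lemma~\ref{l:bal} therefore hold for \eqref{pred}. The proofs of Theorems~\ref{th:exact} and~\ref{th:freq} use only that lemma and the form \eqref{red}, so they apply to \eqref{pred}. \qed

\end{document}
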